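# Approximation algorithms for nonconvex integer and continuous programs of bounded width

Claude

*Autonomous unpublished manuscript*

We consider minimizing a polynomial subject to linear equations and finite bounds, with the error measured as a fraction ε of the range of the objective over the feasible set. The variables are grouped into blocks arranged in a tree, and across each edge of the tree the constraints and the objective interact with rank at most $k$. For fixed $k$ and blocks with at most $k$ internal degrees of freedom, we find an exactly feasible ε-approximate solution in time polynomial in the input size, the degree and $1/\varepsilon$. The variables may all be real, with any rational matrix. They may also all be integer, and then the time is in addition polynomial in a bound $\Delta$ on the entries and circuits of the matrix. Larger blocks are allowed if they enter the objective additively and can be approximated on their own.

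As special cases we answer the two questions left open by Vavasis (1992). There is a fully polynomial scheme for nonconvex optimal control with linear dynamics, bounded polyhedral constraints and stages of fixed dimension, and a strongly polynomial scheme for the separable indefinite quadratic knapsack problem. We also show that, for fixed $\Delta$ and separable objectives, bounded width characterizes the minor-closed classes that admit a fully polynomial scheme, unless P = NP.

## 1. Nonconvex programs of bounded width

We study the problem

$$\begin{aligned}&\text{minimize}&& f(x)\\ &\text{subject to}&& Ax=b,\quad l\le x\le u,\quad x\in\mathbb K^n,\end{aligned}\tag{1}$$

where $\mathbb K$ is $\mathbb R$ (the *real case*) or $\mathbb Z$ (the *integer case*). The data are rational, and $f$ is a polynomial of degree at most $d\ge1$, given as a list of $T$ monomials. We assume that redundant equations have been deleted. Let $P$ be the polytope defined by the equations and bounds, and let $X=P\cap\mathbb K^n$. Write $f_{\min}$ and $f_{\max}$ for the extreme values of $f$ on $X$, and put $R=f_{\max}-f_{\min}$.

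**Definition 1.** A point $x\in X$ is an *ε-approximate solution* of (1) if $f(x)\le f_{\min}+\varepsilon R$.

For a small enough constant ε, finding such a point is NP-hard already for real quadratic programs (Bellare and Rogaway, 1995). Vavasis (1992) found two classes of real quadratic programs for which it takes time polynomial in the input size and $1/\varepsilon$. In the first, the number of negative eigenvalues is fixed. The second is the knapsack problem, in which $f$ is separable and $A$ has one row. He asked whether the second result extends to other problems that decompose into stages, in particular to nonconvex discrete-time optimal control. He also asked whether it can be made strongly polynomial.

Later work with Definition 1 has mostly followed the first result and bounded the number of difficult directions. De Loera, Hemmecke, Köppe and Weismantel (2008) and Hildebrand (2026) treat polynomials in a fixed number of variables. Del Pia (2019) treats integer programs with small subdeterminants and a fixed number of concave quadratic variables. Del Pia (2026a) treats quadratic programs with a fixed number of integer variables and of negative eigenvalues.

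We follow the second result. Every variable may be nonconvex and integer, and we restrict only the way in which the variables interact.

In the integer case some restriction on the coefficients is needed, since feasibility is NP-hard for a single equation. A *circuit* of $A$ is a nonzero vector of $\ker A$ with minimal support and coprime integer entries. We call $A$ *Δ-bounded* if it is integral and all entries of $A$ and of its circuits have absolute value at most $\Delta$. Totally unimodular matrices are 1-bounded. By Cramer's rule, so is any integer matrix Δ-bounded whose subdeterminants are at most $\Delta$ in absolute value.

**Assumption.** In the integer case, $A$ is Δ-bounded for a given integer $\Delta$. In the real case $A$ is arbitrary, and we put $\Delta=1$.

For $S\subseteq\{1,\dots,n\}$ with complement $\bar S$, let $A_S$ be the corresponding column submatrix. We call $A_Sx_S$ the *interface value* of $x$ at $S$. For feasible $x$ it lies in a translate of the space

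$$V_S=\{A_Sh_S: Ah=0\},\qquad \dim V_S=\operatorname{rank}A_S+\operatorname{rank}A_{\bar S}-\operatorname{rank}A .$$

This dimension is at most the number of rows with nonzero entries in both $S$ and $\bar S$.

For the objective, form a matrix whose rows are indexed by the nonconstant monomials in $x_S$ and whose columns are indexed by those in $x_{\bar S}$. Each entry is the coefficient in $f$ of the product of the two monomials. Let $r(S)$ be the rank of this matrix. Gaussian elimination on its nonzero part gives polynomials $\varphi_a,\psi_a$ with

$$f(x)=\varphi_0(x_S)+\sum_{a=1}^{r(S)}\varphi_a(x_S)\,\psi_a(x_{\bar S})+\psi_0(x_{\bar S}).\tag{2}$$

For separable $f$ we have $r(S)=0$. For quadratic $f$, $r(S)$ is the rank of an off-diagonal block of the Hessian.

**Definition 2.** A *decomposition* of (1) is a rooted binary tree whose leaves are the *blocks* of a partition of the variables. For a node $v$, let $S_v$ be the union of the blocks below $v$. The decomposition has *width at most* $k$, where $k\ge1$, if $\dim V_{S_v}\le k$ and $r(S_v)\le k$ for all $v$. A block $B$ is *small* if $\dim\ker A_B\le k$, and *large* otherwise.

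Single variables are always small blocks. For such blocks and separable $f$, the least width is, up to an additive constant, the branch-width of the column matroid of $A$. For fixed $k$ a decomposition can then be found in polynomial time (Oum and Seymour, 2007). In general we take the decomposition as part of the input.

**Theorem 3.** *Suppose (1) is given with a decomposition of width at most $k$ in which all blocks are small. For $\varepsilon\in(0,1)$, one can find an ε-approximate solution, or determine that $X$ is empty, by solving*

$$(knd\Delta/\varepsilon)^{O(k)}$$

*linear programs and performing $(knd\Delta/\varepsilon)^{O(k)}\,T^{O(1)}$ further arithmetic operations. Each linear program has constraints of the form $A_Sy=\zeta$, $l'\le y\le u'$. All numbers have size polynomial in the input size, $d$ and $\log(1/\varepsilon)$.*

In the integer case, rounding counts as an arithmetic operation. Neither count depends on $b$, $l$, $u$ or the coefficients of $f$. If $f$ is nonnegative on $X$ and is to be maximized, then $R\le f_{\max}$, so the theorem also gives a value of at least $(1-\varepsilon)f_{\max}$.

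Theorem 3 is a special case of a result that allows large blocks. Call a block $B$ *separate* if $r(B)=0$, so that $f$ is the sum of a polynomial $f_B(x_B)$ and a polynomial in the other variables. A *γ-oracle* for $B$ takes a vector $\zeta$ and finite bounds $l',u'$. It reports infeasibility of, or returns a γ-approximate solution to,

$$\min\{f_B(y): A_By=\zeta,\ l'\le y\le u',\ y\in\mathbb K^B\}.\tag{3}$$

**Theorem 4.** *Suppose (1) is given with a decomposition of width at most $k$ in which every large block is separate and has a γ-oracle, where $0\le\gamma<1$. Then one can find a $(\gamma+\varepsilon)$-approximate solution, or determine that $X$ is empty, with the work stated in Theorem 3 and $(knd\Delta/\varepsilon)^{O(k)}$ oracle calls. The oracle outputs are assumed to have polynomial size.*

Thus the guarantee of the blocks passes to the whole problem, however many blocks there are and however deep the tree is.

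Tree structure has often been used in optimization. Bienstock and Muñoz (2018) approximate polynomial programs of bounded treewidth and, unlike us, allow nonlinear constraints. Their solutions may violate the constraints, and their errors are measured against the coefficients, which can exceed $R$ by an exponential factor. Cunningham and Geelen (2007) solve linear integer programs with nonnegative matrices of bounded branch-width in pseudo-polynomial time. The algorithms of Hemmecke, Köppe and Weismantel (2014) and Eisenbrand et al. (2019) for structured integer programs need a separable convex objective.

Exact algorithms for nonconvex quadratics are known in narrower settings. Del Pia (2026b) gives one for two-stage problems with continuous blocks of fixed size and a fixed number of linking variables. Del Pia and Khajavirad (2026) give one for box-constrained problems on forests, and show that treewidth two is already strongly NP-hard.

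Three things prevent a direct discretization of the dynamic program. Rounding an interface value destroys feasibility. The terms of $f$ may cancel on $X$, so the cost of a subtree need not be controlled by $R$. And in the integer case $R$ may be far smaller than the range of $f$ on $P$. We therefore compare values of $f$ only at points of $X$. We round an interface by moving the *whole* solution slightly within $X$, replace the part below that interface, and then undo the move.

Section 2 shows that suitable moves exist and cost little. Section 3 gives the algorithm and proves Theorems 3 and 4. Section 4 treats knapsack, control and sparse integer problems. Section 5 contains the lower bounds, and Section 6 lists open questions.

## 2. Margins and nets

We use three standard facts.

**(F1)** Every $z\in\ker A$ is a sum of at most $n$ terms $\lambda_jg_j$, where $\lambda_j>0$, $g_j$ is a circuit, and each nonzero entry of $g_j$ has the sign of the corresponding entry of $z$ (Rockafellar, 1969). Hence, if $x$ and $x+z$ satisfy some bounds, so does $x+\sum\mu_jg_j$ whenever $0\le\mu_j\le\lambda_j$.

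**(F2)** A finite list of vectors contains a basis of its span in which every member of the list has coordinates in $[-2,2]$. Such a basis, called a *spanner*, can be found with a number of arithmetic operations polynomial in the length of the list and the dimension (Awerbuch and Kleinberg, 2008).

**(F3)** An affine space of dimension $q$ has at most $(s+1)^q$ integer points in an axis-parallel cube of side $s$. They can be listed by trying all values of $q$ coordinates that determine a point of the space.

We may assume that $1/\varepsilon$ is an integer. We may also assume that there are at least two blocks, by adding a variable fixed at zero. Thus $n\ge2$, and the tree has depth at most $n-1$. Put

$$\tau=\frac{\varepsilon}{8nd^2},\qquad \sigma=\frac{\tau}{16n},\qquad \eta=\frac{\varepsilon}{16n},\qquad \delta=\frac{\eta\sigma}{2nd^2}.\tag{4}$$

Then $n\delta\le\sigma$, and $1/\delta$ is polynomial in $nd/\varepsilon$.

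In this section we assume that $X\neq\emptyset$. By solving $2n$ linear programs, replace $l_i$ and $u_i$ by the minimum and maximum of $x_i$ on $P$. Let $w=u-l$. In the real case call every index *long*. In the integer case call $i$ long if $w_i\ge n\Delta/\delta$. Put $\hat w_i=w_i$ if $i$ is long, and $\hat w_i=0$ otherwise.

A vector, defined on all or some of the coordinates, has *margin* $\alpha$ if each of its coordinates satisfies

$$l_i+\alpha\hat w_i\le x_i\le u_i-\alpha\hat w_i .$$

Let $X(\alpha)$ be the set of points of $X$ with margin $\alpha$. An *α-move* is a vector $h\in\mathbb K^n$ with $Ah=0$ and $|h|\le\alpha\hat w$ componentwise. For $\beta\ge\alpha$, an α-move takes $X(\beta)$ into $X(\beta-\alpha)$.

Markov's inequality states that a polynomial $p$ of degree at most $d$ satisfies $\max|p'|\le (2d^2/\ell)\max|p|$ on any interval of length $\ell$. The following discrete form goes back to Ehlich and Zeller (1964). Hildebrand (2026) applies it along feasible arithmetic progressions in fixed dimension, as we do in Lemma 6.

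**Lemma 5.** *Let $p$ have degree at most $d$, and let $\ell\ge2d^2$ be an integer. If $p(0),p(1),\dots,p(\ell)$ lie in an interval of length $R$, then $|p'|\le2d^2R/\ell$ on $[0,\ell]$.*

**Proof.** Subtract a constant so that $|p|\le R/2$ at these integers, and let $M$ be the maximum of $|p|$ on $[0,\ell]$. Every point of $[0,\ell]$ is within $1/2$ of one of the integers. By Markov's inequality, $M\le R/2+d^2M/\ell\le R/2+M/2$. So $M\le R$, and Markov's inequality gives the claim. □

**Lemma 6.** *If $x\in X(\sigma)$ and $h$ is an $n\delta$-move, then $|f(x+h)-f(x)|\le\eta R$.*

**Proof.** The number $\ell=\sigma/(n\delta)=2d^2/\eta$ is an integer, and $x+th\in X$ for $t=0,1,\dots,\ell$. Apply Lemma 5 to $p(t)=f(x+th)$. □

Next we show that little is lost by insisting on a margin.

**Lemma 7.** *There is a point $\hat x\in X(4\sigma)$ with $f(\hat x)\le f_{\min}+\varepsilon R/2$.*

**Proof.** Let $x^*$ be optimal. For each of the $2n$ bounds choose a point of $P$ that attains it, and let $c$ be the average of these points. Then $c_i$ is at distance at least $w_i/(2n)$ from both $l_i$ and $u_i$. Hence

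$$x'=x^*+\tau(c-x^*)$$

has margin $\tau/(2n)=8\sigma$.

In the real case take $\hat x=x'$. Lemma 5, applied to $p(t)=f(x^*+t\tau(c-x^*))$ with $\ell=1/\tau$, bounds the loss by $2d^2\tau R\le\varepsilon R/2$.

In the integer case write $c-x^*=\sum_j\lambda_jg_j$ as in (F1), and put

$$\mu_j=\lfloor\tau\lambda_j\rfloor,\qquad \hat x=x^*+\sum_j\mu_jg_j .$$

Then $\hat x\in X$. For long $i$ we have $|\hat x_i-x'_i|\le n\Delta\le\delta w_i\le4\sigma w_i$, so $\hat x$ has margin $4\sigma$.

Now add the terms $\mu_jg_j$ to $x^*$ one at a time. Suppose $\mu_j\ge1$, and put $\ell=\lfloor\lambda_j\rfloor$. Then $\ell\ge1/\tau\ge2d^2$ and $\ell\ge\lambda_j/2$. By (F1), the points

$$x^*+\sum_{i<j}\mu_ig_i+tg_j,\qquad t=0,1,\dots,\ell,$$

lie in $X$. By Lemma 5, step $j$ changes $f$ by at most $2d^2R\mu_j/\ell\le4d^2\tau R$. The total change is at most $4nd^2\tau R=\varepsilon R/2$. □

The last lemma of this section says that small moves reduce an interface to a short list of values. The values in the list are attained exactly, and its length does not depend on the bounds.

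**Lemma 8.** *Let $M$ be a rational matrix with $n$ columns and at most $n$ rows such that $\dim M(\ker A)\le2k$. In the integer case, let $M$ be integral with entries of absolute value at most $\Delta$. Given $x^0\in X$, one can compute in $(n\Delta/\delta)^{O(k)}$ operations a set $N$ of $(n\Delta/\delta)^{O(k)}$ vectors over $\mathbb K$ with the following property. For every $x\in X$ there is a δ-move $h$ with $M(x+h)\in N$.*

**Proof.** *Case 1, $\mathbb K=\mathbb R$.* Let $W=\operatorname{diag}(w)$, let $\Pi$ be the orthogonal projector onto $\ker AW$, and let $\xi_j$ be column $j$ of $W\Pi$. Then $A\xi_j=0$. Also $|\xi_j|\le w$, because the entries of $\Pi$ lie in $[-1,1]$. Choose a spanner $\{M\xi_j:j\in J\}$ of the vectors $M\xi_j$. It has at most $\min(n,2k)$ members.

Let $x\in X$. Then $x-x^0=Wy$ for some $y\in\ker AW$ with $\|y\|_\infty\le1$, so $x-x^0=\sum_jy_j\xi_j$. Therefore

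$$M(x-x^0)=\sum_{j\in J}\alpha_jM\xi_j,\qquad|\alpha_j|\le2n .$$

Write $\alpha_j=m_j\delta/n+\theta_j$ with $m_j$ an integer and $0\le\theta_j<\delta/n$. Then $h=-\sum_{j\in J}\theta_j\xi_j$ is a δ-move, and

$$M(x+h)=Mx^0+\frac\delta n\sum_{j\in J}m_jM\xi_j,\qquad |m_j|\le 2n^2/\delta+1 .$$

Let $N$ consist of all vectors of this form.

*Case 2, $\mathbb K=\mathbb Z$.* Let $L$ be the set of long indices. Choose a basis of the columns of $A_L$ greedily, in order of nonincreasing $w_i$. For each nonbasic $j\in L$, let $g_j$ be a circuit whose support consists of $j$ and basic indices. By the greedy choice,

$$w_i\ge w_j\quad\text{for every } i \text{ in the support of } g_j .\tag{5}$$

Choose a spanner $\{w_jMg_j:j\in J\}$ of the vectors $w_jMg_j$. Put $q_j=\lfloor\delta w_j/(n\Delta)\rfloor$. Since $j$ is long, $q_j\ge1$, and hence $q_j\ge\delta w_j/(2n\Delta)$.

Let $x\in X$, and decompose $x-x^0$ by (F1). Let $z$ be the sum of the terms supported in $L$, and let $z'$ be the sum of the others. A term $\lambda g$ of $z'$ has $|g_i|\ge1$ for some $i\notin L$, so $\lambda\le w_i<n\Delta/\delta$. Thus $\|z'\|_\infty\le n^2\Delta^2/\delta$.

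The vector $z$ lies in $\ker A$, is supported in $L$, and satisfies $|z|\le w$. So it is a linear combination of the $g_j$. Comparing coordinate $j$ shows that the coefficient of $g_j$ has absolute value at most $w_j$. Therefore

$$Mz=\sum_{j\in J}\alpha_jw_jMg_j,\qquad|\alpha_j|\le2n .$$

Write $\alpha_jw_j=m_jq_j+r_j+\theta_j$, where $m_j$ and $r_j$ are integers, $0\le r_j<q_j$ and $0\le\theta_j<1$. Then $|m_j|\le4n^2\Delta/\delta+1$.

Put $h=-\sum_{j\in J}r_jg_j$. This is an integer kernel vector supported in $L$. By (5), each term contributes at most $\delta w_i/n$ to $|h_i|$. So $h$ is a δ-move. Moreover

$$M(x+h)=Mx^0+\sum_{j\in J}m_jq_jMg_j+e,\qquad e=M\Big(z'+\sum_{j\in J}\theta_jg_j\Big).\tag{6}$$

The vector $e$ lies in $M(\ker A)$ and satisfies $\|e\|_\infty\le2n^3\Delta^3/\delta$. It is integral, because all other terms in the first equation of (6) are integral.

Let $N$ consist of the vectors $Mx^0+\sum m_jq_jMg_j+e$, for all integers $m_j$ and all integer vectors $e\in M(\ker A)$ within these bounds. By (F3), this set has the stated size and can be listed. □

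## 3. Proof of Theorems 3 and 4

It suffices to prove Theorem 4, since Theorem 3 is the case with no large blocks and $\gamma=0$. We first need to solve linear systems over $\mathbb K$. For this we combine the proximity argument of Cook, Gerards, Schrijver and Tardos (1986) with dynamic programming in the manner of Cunningham and Geelen (2007).

**Lemma 9.** *Let $S=S_v$ for a node $v$. Given $\zeta,l',u'$, one can find $y\in\mathbb K^S$ with $A_Sy=\zeta$ and $l'\le y\le u'$, or show that none exists, with one linear program and $(n\Delta)^{O(k)}$ operations and oracle calls.*

**Proof.** Find a real solution $z$, and stop if there is none. This settles the real case.

Suppose $y$ is an integer solution, and write $y-z=\sum\lambda_jg_j$ by (F1). Then $y'=y-\sum\lfloor\lambda_j\rfloor g_j$ is an integer solution with $\|y'-z\|_\infty\le n\Delta$. Extended by zeros, $y'-z$ lies in $\ker A$.

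For a node in the subtree of $v$, with variable set $U$, call an integer vector a *candidate* if it lies in $A_Uz_U+V_U$ and is within $n^2\Delta^2$ of $A_Uz_U$ in each coordinate. The vector $A_Uy'_U$ is a candidate, and the candidates can be listed by (F3). Working upwards, we mark candidates. With each marked candidate we store an integer vector that satisfies the bounds and has that interface value.

- At a large block, ask the oracle about each candidate.
- At a small block $B$, the projection $E$ of $\ker A$ onto the coordinates in $B$ has dimension at most $\dim\ker A_B+\dim V_B\le2k$. List the integer points of $z_B+E$ that are within $n\Delta$ of $z_B$ and satisfy the bounds, and mark their interface values.
- At an internal node, mark each candidate that is a sum of marked candidates of the two children, and concatenate the stored vectors.

By induction, every $A_Uy'_U$ is marked. Hence $\zeta$ is marked at $v$ exactly when an integer solution exists. □

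We now describe the algorithm. For $x\in\mathbb K^n$ and $y\in\mathbb K^S$, let $x[y]$ denote $x$ with its coordinates in $S$ replaced by $y$.

*Step 1: Nets.* Use Lemma 9 at the root to find $x^0\in X$, and stop if there is none. Tighten the bounds as in Section 2. For each node $v$ other than the root, let $M_vx=x_{S_v}$ if $v$ is a small block, and $M_vx=A_{S_v}x_{S_v}$ otherwise. In both cases $\dim M_v(\ker A)\le2k$, so Lemma 8 gives a set $N_v$.

Let $Z_v=\{A_{S_v}y:y\in N_v\}$ if $v$ is a small block, and $Z_v=N_v$ otherwise. At the root let $Z_v=\{b\}$. For each node $v$ and each $\zeta\in Z_v$, we build a list $Y(v,\zeta)$ of vectors $y\in\mathbb K^{S_v}$ with $A_{S_v}y=\zeta$.

*Step 2: Blocks.* For a small block $B$, the list $Y(B,\zeta)$ consists of all $y\in N_B$ with $A_By=\zeta$ and margin $3\sigma$. For a large block, call the oracle on (3) with the bounds that define margin $3\sigma$. The list consists of the point returned, if any.

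*Step 3: Merging.* Process the internal nodes from the leaves up. Let $v$ have children $v_1,v_2$, let $S=S_v$, and let $\zeta\in Z_v$. For each pair $\zeta_1\in Z_{v_1}$, $\zeta_2\in Z_{v_2}$, use Lemma 9 to look for a solution of

$$A_Se=\zeta-\zeta_1-\zeta_2,\qquad|e|\le\delta\hat w_S,\qquad e\in\mathbb K^S .\tag{7}$$

If a solution $e$ is found, put $(y_1,y_2)+e$ on a provisional list, for all $y_1\in Y(v_1,\zeta_1)$ and $y_2\in Y(v_2,\zeta_2)$.

Then shorten the provisional list, as is usual in approximate dynamic programming (Ibarra and Kim, 1975). Let $\Phi=(\varphi_0,\dots,\varphi_{r(S)})$ come from (2). Fix a member $y^0$ of the list, and choose a spanner of the vectors $\Phi(y)-\Phi(y^0)$. This gives each member $y$ a coordinate vector $\alpha(y)\in[-2,2]^q$, where $q\le k+1$. Divide this cube into cells of side $\eta/(k+1)$, and keep one member from each occupied cell. The members kept form $Y(v,\zeta)$.

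*Step 4: Output.* Return the member of the list at the root with the least value of $f$.

Each merge reduces the margin by at most $\delta$. Hence

$$\text{every member of a provisional or final list has margin } 3\sigma-(n-1)\delta\ge2\sigma+\delta .\tag{8}$$

In particular, if $x\in X$ has interface value $\zeta$ at $S_v$, then $x[y]\in X$ for each such member $y$ belonging to $(v,\zeta)$. All members of the list at the root are feasible.

Shortening a list costs little. Let $x\in X$ have interface value $\zeta$ at $S_v$. Let $y'$ be on the provisional list, and let $y$ be the member kept from its cell. If $y^1,\dots,y^q$ give the spanner, then (2) yields

$$|f(x[y])-f(x[y'])|=\Big|\sum_{a=1}^q\big(\alpha_a(y)-\alpha_a(y')\big)\big(f(x[y^a])-f(x[y^0])\big)\Big|\le\eta R,\tag{9}$$

because all the points $x[y^a]$ lie in $X$.

For the analysis we attach a point $x^v\in X$ to each node, from the root down. The root receives the point $\hat x$ of Lemma 7. If $v$ is a child of $v'$, put $x^v=x^{v'}+h_v$, where $h_v$ is a δ-move given by Lemma 8 such that $M_vx^v\in N_v$. Thus $x^v-\hat x$ is an $n\delta$-move, and $x^v\in X(3\sigma)$. The interface value $\zeta_v$ of $x^v$ at $S_v$ lies in $Z_v$.

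For a large block $B$, the problem solved in Step 2 for $\zeta_B$ has the feasible point $x^B_B$. Let $\rho_B$ be the range of $f_B$ in that problem. For a node $v$ with $n_v$ blocks below it, put

$$E_v=6(n_v-1)\eta R+\gamma\sum_B\rho_B ,$$

where the sum runs over the large blocks below $v$.

**Lemma 10.** *Let $v$ have depth $j$, and let $x\in X(2\sigma-j\delta)$ agree with $x^v$ on $S_v$. Then some $y\in Y(v,\zeta_v)$ satisfies $f(x[y])\le f(x)+E_v$.*

**Proof.** We use induction from the leaves. If $v$ is a small block $B$, then $x_B$ itself is on the list. If $v$ is a large block $B$, then the oracle returns $y$ with $f_B(y)\le f_B(x_B)+\gamma\rho_B$, and the claim follows because $B$ is separate.

Let $v$ have children $v_1,v_2$. Write $S=S_v$, $S_a=S_{v_a}$ and $h_a=h_{v_a}$. Starting from $z^0=x$, we construct $z^1$ and $z^2$ in $X(2\sigma-j\delta)$ such that $z^a$ differs from $z^{a-1}$ only on $S_a$.

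Let $a\in\{1,2\}$. The point $z^{a-1}$ agrees with $x^v$ on $S_a$. Hence $z^{a-1}+h_a$ agrees with $x^{v_a}$ on $S_a$, and it lies in $X(2\sigma-(j+1)\delta)$. By induction there is $y_a\in Y(v_a,\zeta_{v_a})$ with

$$f\big((z^{a-1}+h_a)[y_a]\big)\le f(z^{a-1}+h_a)+E_{v_a}.$$

Now undo the move, by putting

$$z^a=(z^{a-1}+h_a)[y_a]-h_a .$$

This point lies in $\mathbb K^n$ and satisfies the equations. It agrees with $z^{a-1}$ outside $S_a$, and by (8) it has margin $2\sigma$ on $S_a$. So $z^a\in X(2\sigma-j\delta)\subseteq X(\sigma)$. Applying Lemma 6 with the move $h_a$, once at $z^{a-1}$ and once at $z^a$, gives

$$f(z^a)\le f(z^{a-1})+E_{v_a}+2\eta R .\tag{10}$$

The point $z^2$ is feasible and agrees with $x$ outside $S$, so its interface value at $S$ is $\zeta_v$. On $S$ it equals $(y_1,y_2)+e$, where $e$ agrees with $-h_1$ on $S_1$ and with $-h_2$ on $S_2$. Thus $e$ solves (7) for $\zeta_v,\zeta_{v_1},\zeta_{v_2}$.

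The algorithm therefore finds some solution $e'$ of this system, and puts $y'=(y_1,y_2)+e'$ on the provisional list. The vector $x[y']-z^2$ equals $e'-e$ on $S$ and vanishes elsewhere, so it is a $2\delta$-move. By Lemma 6, $f(x[y'])\le f(z^2)+\eta R$. By (9) and (10), the member $y$ kept from the cell of $y'$ satisfies

$$f(x[y])\le f(x)+E_{v_1}+E_{v_2}+6\eta R=f(x)+E_v .\qquad\square$$

The ranges $\rho_B$ are measured at interface values that need not be mutually consistent. Nevertheless, their sum is nearly bounded by $R$.

**Lemma 11.** *The sum of $\rho_B$ over all large blocks is at most $(1+2n\eta)R$.*

**Proof.** Let $y_B^+$ and $y_B^-$ maximize and minimize $f_B$ in the problem defining $\rho_B$. Put $g_B^\pm=x^B[y_B^\pm]-x^B$. These are kernel vectors over $\mathbb K$ supported in $B$. The point $\hat x+g_B^\pm$ differs from $x^B[y_B^\pm]\in X(3\sigma)$ by an $n\delta$-move, so it lies in $X(2\sigma)$. By Lemma 6,

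$$\rho_B\le f(\hat x+g_B^+)-f(\hat x+g_B^-)+2\eta R .$$

The large blocks are disjoint, so $\hat x+\sum_Bg_B^+$ and $\hat x+\sum_Bg_B^-$ lie in $X$. Since these blocks are also separate, summing over them gives

$$\sum_B\rho_B\le f\Big(\hat x+\sum_Bg_B^+\Big)-f\Big(\hat x+\sum_Bg_B^-\Big)+2n\eta R\le R+2n\eta R.\qquad\square$$

Apply Lemma 10 at the root with $x=\hat x$. By Lemmas 7 and 11, the output has value at most

$$f_{\min}+\tfrac12\varepsilon R+6n\eta R+\gamma(1+2n\eta)R\le f_{\min}+(\gamma+\varepsilon)R .$$

It remains to bound the work. Each set $N_v$ or $Z_v$, and each list at a block, has $(n\Delta/\delta)^{O(k)}$ members. Each shortened list has at most $(4(k+1)/\eta+1)^{k+1}$ members. Step 3 runs over triples of interface values and pairs of list members, and there are fewer than $2n$ nodes. Together with (4) and Lemma 9, this gives the stated counts.

The vectors of Lemma 8 have polynomial size. The data of (7) depend only on these vectors and on $\delta\hat w$, so its solutions can be taken of polynomial size. Every coordinate of a list member is a coordinate produced in Step 2 plus fewer than $n$ coordinates of such solutions. The remaining numbers arise from these by evaluating polynomials of degree at most $d$ and by linear algebra, so they also have polynomial size. This proves Theorems 3 and 4. □

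## 4. Knapsack, control and sparse integer problems

We begin with the question about strong polynomiality. The knapsack problem of Vavasis (1992) is the case $m=1$, $d=2$ of the following result.

**Corollary 12.** *Fix $m$. In the real case, suppose that $A$ has $m$ rows and that $f$ is separable. Then an ε-approximate solution can be found with a number of arithmetic operations polynomial in $n$, $d$ and $1/\varepsilon$, on numbers of polynomial size. The same holds if $f$ is quadratic and its Hessian is the sum of a diagonal matrix and a matrix of fixed rank.*

**Proof.** With single variables as blocks, every tree has bounded width. Linear programs with bounds and a fixed number of equations are solvable in strongly polynomial time (Megiddo and Tamir, 1993); for $m=1$ sorting suffices. Apply Theorem 3. □

In the integer case the linear programs of Theorem 3 can always be solved by the algorithm of Tardos (1986). The total number of arithmetic operations is then $(knd\Delta/\varepsilon)^{O(k)}T^{O(1)}$.

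Next consider the control problem

$$\begin{aligned}&\text{minimize}&&\sum_{j=1}^{H}f_j(s_j,a_j)\\ &\text{subject to}&& s_{j+1}=F_js_j+G_ja_j+c_j,\quad j=1,\dots,H-1,\\ &&&(s_j,a_j)\in P_j,\quad j=1,\dots,H.\end{aligned}\tag{11}$$

The states $s_j$ lie in $\mathbb R^q$, the controls $a_j$ are real vectors, and each $P_j$ is a polytope given by inequalities. The horizon $H$ is part of the input. We assume neither stability, nor controllability, nor strict feasibility.

**Corollary 13.** *Fix $q$. An ε-approximate solution of (11) can be found in time polynomial in the input size, $d$ and $1/\varepsilon$ in each of the following cases.*

(i) *The controls have fixed dimension $q'$, and the $f_j$ are polynomials of degree at most $d$.*

(ii) *The controls have any dimension, and each $f_j$ is quadratic with at most $t$ negative eigenvalues, where $t$ is fixed.*

**Proof.** Let block $j$ consist of $s_j$, $a_j$ and slack variables for $P_j$. Finite bounds on these variables are found by linear programming. Take the tree whose internal nodes are the unions of the first $j$ blocks. All blocks are separate, and at most $2q$ equations join the variables of any node to the remaining variables.

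In case (i) each block has $\dim\ker A_B\le q+q'$, so Theorem 3 applies with $k=2q+q'$. In case (ii), problem (3) is a quadratic program over a polytope with at most $t$ negative eigenvalues. Theorem 2 of Vavasis (1992) gives an $(\varepsilon/2)$-oracle whose time is polynomial in the input size and $1/\varepsilon$; see Del Pia (2026a) for the Turing model. Apply Theorem 4 with accuracy $\varepsilon/2$. □

In case (ii) the full objective may have $tH$ negative eigenvalues.

We turn to sparse problems. Let $\Gamma$ be the graph with one vertex for each variable and one for each equation. Join each equation to the variables that occur in it, and join two variables if they occur in a common monomial of $f$.

**Corollary 14.** *If $\Gamma$ has treewidth at most a constant $\omega$, then in both the real and the integer case an ε-approximate solution can be found in time polynomial in the input size, $d$, $\Delta$ and $1/\varepsilon$.*

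**Proof.** Compute a rooted tree decomposition of width at most $\omega$ in which each bag has at most two children (Bodlaender, 1996). Give each bag a block consisting of private copies of its variables. Equate the copies of a variable in adjacent bags. Assign each monomial of $f$ to a bag containing its variables, and each nonzero entry of $A$ to a bag containing its row and its column. Rewrite $f$ and the equations using the corresponding copies.

The new kernel arises from the old one by repeating coordinates. Hence, in the integer case, the new matrix is still Δ-bounded. Every block is separate and has at most $\omega+1$ variables. At most $\omega+1$ equations join the blocks of a subtree to the other blocks. At each bag, first merge the subtrees of the children and then add the block of the bag, omitting empty blocks. This gives a decomposition of width at most $2\omega+2$ with small blocks. □

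Corollary 14 covers integer flows with arbitrary polynomial arc costs and binary-encoded capacities in networks of bounded treewidth. It also covers $n$-fold, two-stage and 4-block integer programs built from fixed matrices, provided that each monomial involves only the linking variables and one of the repeated groups of variables. For these matrices the Graver elements, which include the circuits, have polynomially bounded entries (Hemmecke, Köppe and Weismantel, 2014).

Finally, some mixed-integer problems reduce to the integer case. The reduction is that of De Loera et al. (2008), with the error bounded by Markov's inequality as in Hildebrand (2026).

**Corollary 15.** *Suppose that only some variables in (1) are required to be integer. Let $A$ be Δ-bounded, let $b,l,u$ be integral, and let every nonzero subdeterminant of the continuous columns divide $\Delta$. Given a decomposition of fixed width with small blocks, an ε-approximate solution can be found in time polynomial in the input size, $d$, $\Delta$ and $1/\varepsilon$.*

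**Proof.** Fix the integer variables at their values in an optimal point $x^*$. The resulting polytope $Q$ has its vertices in $\Delta^{-1}\mathbb Z^n$. Write $x^*=\sum_{j=0}^n\lambda_jp_j$ as a convex combination of vertices. Let $\ell=\lceil2(n+1)d^2/\varepsilon\rceil$. Round the weights up or down to multiples $\lambda'_j$ of $1/\ell$ with sum one, and put $x'=\sum\lambda_j'p_j$.

For every $x\in Q$, Markov's inequality on the segment from $x$ to $p_j$ gives $|\nabla f(x)^{\mathrm T}(p_j-x)|\le d^2R$. Also $x'-x^*=\sum(\lambda'_j-\lambda_j)(p_j-x)$. Integrating from $x^*$ to $x'$ yields $f(x')-f(x^*)\le(n+1)d^2R/\ell\le\varepsilon R/2$.

So restricting the continuous variables to multiples of $1/(\ell\Delta)$ preserves feasibility and loses at most $\varepsilon R/2$. It does not increase the range. After scaling, we have an integer problem with the same decomposition and an $\ell\Delta^2$-bounded matrix. Apply Theorem 3 with accuracy $\varepsilon/2$. □

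## 5. Dependence on the accuracy, the coefficients and the width

Unless P = NP, the dependence on $1/\varepsilon$ cannot be replaced by a polynomial in $\log(1/\varepsilon)$. As in Sahni (1974), minimize $\sum x_i(a_i-x_i)$ subject to $\sum x_i=b$ and $0\le x_i\le a_i$. Here $k=\Delta=1$, and any accuracy $\varepsilon<1/\sum a_i^2$ decides the subset sum problem. Likewise $\Delta$ cannot be replaced by $\log\Delta$, because feasibility of one equation in 0–1 variables is NP-hard.

For the width we use flows in planar networks. Planar all-or-nothing flow problems are known to be hard (see, e.g., Bodlaender and Szilágyi, 2024). We give a direct reduction, which also controls the width.

**Lemma 16.** *Let $s_1,\dots,s_p\le\beta$ be positive integers with sum $q\beta$. In polynomial time one can construct a flow problem on a planar network, with integer capacities at most $3\beta$, separable concave quadratic costs and a decomposition of width $O(q)$ into single variables, that has the following property. Over either $\mathbb R$ or $\mathbb Z$, the optimal value is zero if the $s_i$ can be packed into $q$ bins of size $\beta$. Otherwise every feasible flow costs at least one.*

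**Proof.** Put $C=3\beta$. For each item $i$ draw two horizontal paths directed to the right: an upper one of capacity $C$, and just below it a lower one of capacity $C-s_i$. For each bin $j$ draw a vertical path of capacity $\beta$, directed downwards and crossing all horizontal paths. Make every crossing a vertex.

Between the two paths of item $i$, just to the left of vertical path $j$, place a vertex $g_{ij}$. Give it three arcs, each attached to a new vertex on the path concerned:

- an arc of capacity $C$ from the upper path;
- an arc of capacity $s_i$ to the vertical path;
- an arc of capacity $C-s_i$ to the lower path.

The left end of each upper path has supply $C$. The right end of lower path $i$ has demand $C-s_i$. The bottom end of each vertical path has demand $\beta$. The arcs of the vertical paths are free, and every other arc has cost $x(c-x)$, where $c$ is its capacity. The network is planar.

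In a flow of cost zero, every arc outside the vertical paths is empty or full. At a crossing the vertical flow changes by at most $\beta$, which is less than the horizontal capacity. So both flows pass through the crossing unchanged. It follows that the supply of item $i$ enters exactly one vertex $g_{ij}$, which sends $s_i$ units into vertical path $j$. The demands show that this assignment is a packing. Conversely, a packing gives a flow of cost zero in the same way.

The cost is concave and the flow polytope is integral. Hence the optimal value, if there is one, is a nonnegative integer.

Finally, order the arcs item by item, and take the tree whose internal nodes are the initial segments of this order. Only $O(q)$ vertices meet arcs both inside and outside an initial segment. □

In these instances $R$ is polynomial in $p$, $q$ and $\beta$, so an inverse polynomial ε decides the packing problem. Any bin packing instance with total size at most $q\beta$ takes the above form after items of size one are added. Under the exponential time hypothesis, bin packing with unary sizes and input length $L$ cannot be solved in time $g(q)L^{o(q/\log q)}$ for any function $g$ (Jansen, Kratsch, Marx and Schlotter, 2013). Under that hypothesis, therefore, the exponent $O(k)$ in Theorem 3 cannot be reduced to $o(k/\log k)$.

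The lemma also shows that within minor-closed classes no condition weaker than bounded width suffices.

**Theorem 17.** *Fix $\Delta\ge1$ and a minor-closed class $\mathcal C$ of matroids. Let $\mathcal A$ be the set of Δ-bounded matrices whose column matroids lie in $\mathcal C$. Consider (1) with $A\in\mathcal A$ and separable $f$, over either $\mathbb R$ or $\mathbb Z$.*

(i) *If the matroids of the matrices in $\mathcal A$ have bounded branch-width, then an ε-approximate solution can be found in time polynomial in the input size, $d$ and $1/\varepsilon$.*

(ii) *Otherwise no such algorithm exists, even for concave quadratic $f$, unless* P = NP.

**Proof.** For (i), find a decomposition by the algorithm of Oum and Seymour (2007) and apply Theorem 3.

For (ii), fix a prime $\pi>\Delta$. We first check that the matroid of a Δ-bounded matrix is representable over $\mathrm{GF}(\pi)$ (compare Lee, 1989). By row operations, bring the matrix into a form $A'$ of full row rank that contains an identity basis. If two bases differ by one exchange, the ratio of their determinants is, up to sign, a ratio of two nonzero entries of a circuit. Any two bases are linked by exchanges, so every nonzero maximal minor of $A'$ is a ratio of integers prime to $\pi$. The nonzero entries of $A'$ are such minors up to sign. Hence $A'$ can be reduced modulo $\pi$ without changing its bases.

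Geelen, Gerards and Whittle (2007) proved that, for each finite field and each planar graph $G$, every matroid representable over that field with large enough branch-width has the cycle matroid of $G$ as a minor. Thus $\mathcal C$ contains the cycle matroids of all planar graphs. Network incidence matrices are 1-bounded, so $\mathcal A$ contains the matrices of Lemma 16. Since bin packing is strongly NP-hard (Garey and Johnson, 1979), the claim follows. □

## 6. Open questions

The reduction of Lemma 16 uses a small ε. It does not rule out a running time of $g(k,\varepsilon)$ times a polynomial of fixed degree in the other parameters. Our method does not reach such a bound, since the margin in Lemma 7 shrinks with $n$.

In the real case, Theorem 3 is strongly polynomial whenever its linear programs are. We do not know whether all linear programs of bounded width can be solved in strongly polynomial time. We also do not know whether the real case of Theorem 17 remains true for arbitrary rational matrices.
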